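\documentclass[english]{article}
\usepackage{amsmath,amssymb}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{Paragraph}[lemma]{}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A regularity threshold for the generic periodicity of piecewise contractions, and networks of neurons with long memory.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider piecewise contractions with fixed bi-Lipschitz branches having the separation property, whose continuity pieces are cut out by functions with a modulus of continuity $\omega$. If $\omega(r^2)/\omega(r)\to0$ as $r\to0$, we prove that for a $C^\omega$ open and dense set of these functions, finitely many persistent limit cycles attract all the orbits. If the ratio stays bounded away from zero, we construct, with two similarities of a square as branches, a $C^\omega$ open set for which there is no periodic orbit. So generic periodicity holds in the class $C^0$ and in the H\"older classes, but fails in every log-H\"older class.

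We also study discrete time networks with linear synapses and infinite memory. Periodicity is generic among the kernels of size $O(\exp(-\log^b k))$ at lag $k$, for each $b>2$. Among the kernels of size $O(k^{-a})$, for each $a>1$, an open set of inhibitory networks has infinitely many limit cycles.
\end{abstract}

MSC 2020: 37C20, 37B10, 37N25, 92B20.

\section{Introduction}

We study systems in which one of finitely many contractions $f_1,\dots,f_m$ is applied at each step. The state $x$ determines $m$ numbers $\tau_1(x),\dots,\tau_m(x)$, and the smallest of them selects the contraction. The return map of a network of inhibitory pacemaker neurons has this form: $\tau_i$ is the time that neuron $i$ needs to reach its threshold, and $f_i$ is the effect of its spike. A network whose next spikes depend on its whole past has this form too.

In \cite{CRB}, Catsigeras, Rovella and Budelli single out the \emph{separation property}, which says that different branches have disjoint images. They show that such a system generically has finitely many limit cycles, which attract every orbit (see also \cite{CB}). Their topology is $C^0$, and their perturbation keeps the branches and moves the set of discontinuities. They ask whether the conclusion survives when more regularity is imposed.

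In \cite{BD}, \cite{Ce} and \cite{NPR} typical periodicity is studied for planar affine maps, for discrete time networks and for interval maps. In \cite{JL}, Jain and Liverani prove generic periodicity for piecewise smooth and piecewise injective contractions in $\R^d$, without the separation property. In \cite{GP}, Gaiv\~ao and Pires give criteria for periodicity at almost every parameter, and apply them to polyhedral partitions in any dimension. Non periodic attractors are known as well \cite{CGMU}, but to our knowledge none has been shown to persist on an open set of partitions.

These results suggest that periodicity is generic at every regularity. We show that it is not, and we locate the transition. Let $\tau$ vary in the space $C^\omega$ of functions with a concave modulus of continuity $\omega$, with the branches fixed. In Section \ref{secFast} we prove Theorem \ref{thmFast}:

\medskip
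\emph{If $\omega(r^2)/\omega(r)\to0$, then for any bi-Lipschitz contracting branches with the separation property on a compact metric space, an open and dense set of admissible $\tau\in C^\omega$ gives finitely many persistent limit cycles attracting all the orbits.}
\medskip

In Section \ref{secSlow} we prove its converse, Theorem \ref{thmSlow}:

\medskip
\emph{If $\omega(r^2)/\omega(r)$ is bounded away from zero, then for two similarities of a square with disjoint images, a nonempty open set of $\tau\in C^\omega$ gives no periodic orbit at all.}
\medskip

Whenever the ratio has a limit, the two theorems give a necessary and sufficient condition for periodicity to be generic for all such branches. The answer is not monotone in the regularity. It is positive in $C^0$, negative for $\omega(r)=\log^{-a}(1/r)$ however large $a$ is, and positive again for $\omega(r)=\exp(-(\log\log(1/r))^b)$ with $b>1$.

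For a network, $\omega$ measures how fast the past is forgotten. If spikes older than $n$ steps have an influence of order $v_n$, the two cases are $v_{2n}/v_n\to0$ and $\inf v_{2n}/v_n>0$. Thus the transition occurs at power laws, a type of memory which has been measured in cortical neurons \cite{Po}. The theorems above allow a nonlinear dependence on the past. In Section \ref{secLinear} we restrict both the networks and their perturbations to linear synapses, and obtain:

\medskip
\emph{Periodicity is generic for kernels of size $O(v_k)$ if $v_{2k}/v_k$ tends to zero faster than every power of $k$. For $v_k=k^{-a}$, $a>1$, an open set of inhibitory networks has infinitely many limit cycles.}
\medskip

For linear synapses a gap remains between the two hypotheses.

The usual way to prove typical periodicity is to show that there are much fewer than $1/v_n$ itineraries of length $n$. If $v_n$ is exponentially small, zero entropy is enough for this. Near the transition one needs an almost polynomial bound, starting from a system that may have positive entropy. We perturb at random on all scales, and prove that the expected number of itineraries of length $n$ is less than $n$ for some $n$. The main step is an encoding argument, which shows that an orbit cannot find many near ties in a short time.

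Several ideas come from other subjects. The question parallels that of generic periodic maximizing measures \cite{Co}, where random series of locally constant functions were used in \cite{BZ}. The encoding is in the spirit of \cite{MT}. The counterexamples produce Toeplitz sequences \cite{JK}, and the first one uses a hierarchy of self-correcting levels, an idea familiar from \cite{Ga}. The linear case uses an argument of Massey \cite{Ma}.

\section{A mathematical model of the network with memory.}\label{secModel}

We use the neuronic equations of Caianiello \cite{Ca}. One neuron with an exponential kernel gives the model of Nagumo and Sato \cite{NS}.

\begin{definition}\label{defNetwork}\em
{\bf The network.} There are $N$ neurons, and $x(t)\in\{0,1\}^N$ tells which of them spike at time $t\in\Z$. The potential of neuron $i$, measured from its threshold, is
\begin{equation}\label{eqNetwork}
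V_i(t)=I_i-\sum_{j=1}^N\sum_{k\ge1}H_{ji}(k)\,x_j(t-k).
\end{equation}
The rule is $x_i(t)=1$ if $V_i(t)>0$, and $x_i(t)=0$ if $V_i(t)<0$. Both values are allowed if $V_i(t)=0$.

Given a positive, nonincreasing and summable sequence $v$, let ${\cal N}_v$ be the Banach space of the networks with finite norm
$$\max_i|I_i|+\sup_{i,j,k}|H_{ji}(k)|/v_k .$$
A network is \emph{inhibitory} if $\inf H_{ji}(k)/v_k>0$. This is an open condition.
\end{definition}

\begin{Paragraph}\label{parPasts}{\bf The network as a piecewise contraction.}\end{Paragraph}

Take $\{0,1\}^N$ as an alphabet, and let $B$ be the set of all the pasts, that is, of the left infinite sequences of letters. Two pasts which first differ at lag $n\ge1$ are at distance $3^{1-n}$. The map $f_a$ that appends the letter $a$ is a similarity of ratio $1/3$, and different letters give disjoint images. The letters allowed by the rule are exactly those which minimize
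$$\tau_a=-\sum_i a_iV_i .$$
The minimizer fails to be unique exactly when some potential vanishes.

The branches $f_a$ are the same for all the networks, so to perturb the network is to perturb $\tau$. Arbitrary continuous functions $\tau_a$ of the past describe networks with nonlinear synapses.

\section{The abstract system and its regularity.}\label{secAbstract}

Let $B$ be a compact metric space of diameter at most $1$.

\begin{definition}\label{defBranches}\em
A \emph{system of branches with the separation property} consists of $m\ge2$ maps $f_i:U_i\to B$, defined on compact sets $U_i\subset B$, such that for some $0<\sigma\le\lambda<1$
$$\sigma\dist(x,y)\le\dist(f_i(x),f_i(y))\le\lambda\dist(x,y),$$
and the sets $f_i(U_i)$ are pairwise disjoint. Decreasing $\sigma$, we assume that their mutual distances are at least $\sigma$.
\end{definition}

\begin{definition}\em
A continuous function $\tau:B\to\R^m$ defines the \emph{continuity pieces} and the \emph{separation line}
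$$B_i=\{x:\tau_i(x)=\min_j\tau_j(x)\},\qquad S=\bigcup_{i\ne j}B_i\cap B_j .$$
We call $\tau$ \emph{admissible} if $B_i\subset\operatorname{int}U_i$ for all $i$. This condition is $C^0$ open, and it is automatic if every $U_i$ equals $B$. For admissible $\tau$ we put $F_\tau(x)=\{f_i(x):x\in B_i\}$. As in \cite{CRB}, this map has several values on $S$.

An \emph{orbit} with \emph{itinerary} $(w_t)$ is a sequence such that $x_{t-1}\in B_{w_t}$ and $x_t=f_{w_t}(x_{t-1})$. It is \emph{complete} if it is indexed by $\Z$.
\end{definition}

\begin{definition}\em
Let $K$ be the set of the points $x_0$ for which there are points and letters with $x_t=f_{w_t}(x_{t-1})$ for all $t\le0$. This set does not depend on $\tau$, and it contains all the complete orbits. By separation and injectivity, $x_0$ determines its \emph{past} $\dots w_{-1}w_0$. For a word $u$ of length $n$, the \emph{atom} $[u]$ of generation $n$ is the set of the points of $K$ whose past ends with $u$.
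\end{definition}

From Definition \ref{defBranches}, for different words $u,u'$ of length $n$,
\begin{equation}\label{eqAtoms}
\operatorname{diam}[u]\le\lambda^n,\qquad \dist([u],[u'])\ge\sigma^n .
\end{equation}

\begin{definition}\em
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ which vanishes exactly at $0$. The space $C^\omega$ has the norm
$$\|\tau\|_\omega=\sup_x|\tau(x)|+\sup_{x\ne y}\frac{|\tau(x)-\tau(y)|}{\omega(\dist(x,y))},$$
with the maximum norm in $\R^m$. We call $\omega$ \emph{fast} if $\omega(r^2)/\omega(r)\to0$ as $r\to0$, and \emph{slow} if $\inf_r\omega(r^2)/\omega(r)>0$. Formulas for particular moduli are meant for small $r$.
\end{definition}

We recall the theorem of McShane \cite{Mc}: a real function on a subset of $B$ with modulus of continuity $C\omega$ extends to $B$ with the same modulus and the same bounds.

\begin{definition}\em
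$F_\tau$ is \emph{stably periodic} if no complete orbit meets $S$.
\end{definition}

The name is justified by the following version of \cite[Lemma 4.2]{CRB}.

\begin{lemma}\label{lemStable}
If $F_\tau$ is stably periodic, it has finitely many periodic orbits, and every orbit converges to one of them. For every $\tau'$ sufficiently $C^0$ close to $\tau$, the map $F_{\tau'}$ is stably periodic and has the same periodic orbits.
\end{lemma}

{\em Proof:} There are $k$, $\gamma>0$ and a $C^0$ neighborhood of $\tau$ such that, for $\tau'$ in it, the two smallest coordinates of $\tau$ differ by at least $\gamma$ on $F_{\tau'}^k(B)$. Otherwise a diagonal limit of longer and longer orbits would give a complete orbit of $F_\tau$ through $S$. In a smaller neighborhood, $\tau$ and $\tau'$ have the same unique minimizer on $F_\tau^k(B)\cup F_{\tau'}^k(B)$. This gives the second assertion.

By uniform continuity, for some large $n$ two orbits that share $n$ consecutive letters also share the next one. So all the itineraries are eventually periodic, with finitely many possible cycles. By contraction, each orbit converges to a periodic orbit determined by its cycle. $\Box$

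\section{The generic periodic behavior for fast moduli.}\label{secFast}

\begin{theorem}\label{thmFast}
Fix a system of branches with the separation property and a fast modulus $\omega$. Then the functions $\tau$ for which $F_\tau$ is stably periodic are open and dense among the admissible functions of $C^\omega$.
\end{theorem}

The theorem will follow from the next lemma. It is essential that $M_1$ does not depend on $\tau$ or on the initial scale $L_0$.

\begin{lemma}\label{lemPerturb}
For each integer $\rho\ge4$ there is $M_1=M_1(m,\rho)$ with the following property. Let $L_0\ge1$ be an integer, $L_j=L_0\rho^j$, and let $h_j>0$ and $\tau$ satisfy, for all $j\ge0$,
\begin{equation}\label{eqHyp}
h_{j+1}\le\frac{h_j}{40\,mM_1},\qquad |\tau(x)-\tau(y)|\le\frac{h_j}{20}\ \mbox{ on each atom of generation }L_{j+1}.
\end{equation}
Denote by $z_j(x)$ the last $2L_j$ letters of the past of $x\in K$. Then there are integers $s(z)\in[1,M_1]$ such that $F_{\tau'}$ is stably periodic for every admissible $\tau'$ which satisfies on $K$
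$$\tau'_i=\tau_i+i\,\psi,\qquad \psi(x)=\sum_{j\ge0}h_j\,s(z_j(x)).$$
\end{lemma}

\begin{Paragraph}\label{parRandom}{\bf The random perturbation.}\end{Paragraph}

Let $M\ge4m^2$ be an integer, to be chosen later, and put $M_1=M+m^2$ and $\delta=m^2/M$. To each word $z$ of length $2L_j$, $j\ge0$, attach a random variable $\zeta(z)$, uniform in $\{1,\dots,M\}$, all of them independent. We write $\zeta_j$ for the family attached to the words of length $2L_j$.

Fix a point $x_u$ in each nonempty atom $[u]$. If $u$ has length $L_{j+1}$, put
$$T_i(u)=\tau_i(x_u)+i\sum_{l\le j}h_l\,s(z_l(x_u)).$$
Call $u$ \emph{critical} if $[u]\neq\emptyset$ and two of the numbers $T_i(u)$ differ by at most $h_j/3$. Each difference is an affine function of $s(z_j(x_u))$ with slope at least $h_j$ in absolute value. So, when $s$ is given on the shorter words, fewer than $m^2$ values of $s(z_j(x_u))$ make $u$ critical.

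We define $s$ by induction on $j$. By the theorem of Fine and Wilf \cite{FW}, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. Hence a word $z$ of length $2L_j$ is a suffix of at most one word of length $L_{j+1}$ having a period $\le L_j$. Discard the values of $s(z)$ which would make that word critical, and let $s(z)$ be the $\zeta(z)$-th remaining positive integer. Then $s(z)\le M_1$.

Every word of length $L_0$ is called a \emph{$0$-tie}. A word of length $L_{j+1}$ is a \emph{$(j+1)$-tie} if it is critical and its suffix of length $L_j$ is a $j$-tie. If a word $u$ of length $L_j$ is not a $j$-tie, take the least $l$ such that its suffix $u'$ of length $L_l$ is not an $l$-tie. The \emph{forced letter} of $u$ is the index that minimizes $T_i(u')$, or $1$ if $[u']$ is empty. For $j\ge1$ these definitions give:

\begin{itemize}
\item[(T1)] Whether $u$ is a $j$-tie, and its forced letter if it is not, depend only on the values of $\zeta$ at its suffixes of lengths $2L_0,\dots,2L_{j-1}$. Given all but the last of these values, $u$ is a $j$-tie with probability at most $\delta$.
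\item[(T2)] A $j$-tie has no period $\le L_{j-1}$. So two occurrences of the same $j$-tie in a sequence end more than $L_{j-1}$ places apart.
\item[(T3)] If $u$ is not a $j$-tie, its forced letter is the only minimizer of $\tau'$ at every point of $[u]$.
\end{itemize}
For (T3), note that (\ref{eqHyp}) gives $|\tau'_i-T_i(u')|\le h_{l-1}/10$ on $[u']$, and that $u'$ is not critical.

\begin{Paragraph}{\bf The random itinerary.}\end{Paragraph}

Let $\xi_1,\xi_2,\dots$ be independent uniform letters, independent of $\zeta$. We build a sequence $w_1w_2\dots$ from left to right. Call $t$ a \emph{$j$-tie time} if $t\ge L_j$ and $w_1\dots w_t$ ends with a $j$-tie. Call $t\ge0$ \emph{free} if $t<L_0$, or if $L_k\le t<L_{k+1}$ and $t$ is a $k$-tie time. If $t$ is free, put $w_{t+1}=\xi_{t+1}$. Otherwise let $w_{t+1}$ be the forced letter of the last $L_k$ letters.

Let $Z_n$ be the number of words of length $n$ which can be produced, for the given $\zeta$. A word with $f$ free times is produced with probability $m^{-f}$. Therefore
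\begin{equation}\label{eqCount}
\Ex\,Z_n=\Ex\; m^{\#\{\mbox{\scriptsize free times }t<n\}} .
\end{equation}
By (T3), every word in the itinerary of a complete orbit of $F_{\tau'}$ can be produced.

For $1\le j\le k$, let $a_{j,k}$ be the largest number of $j$-tie times among $L_{j-1}$ consecutive times in $[0,L_{k+1})$. We want to show that few $j$-tie times are also $(j+1)$-tie times. This does not follow from (T1), because the sequence reacts to $\zeta_j$ and may return to words that it has already tested.

\begin{lemma}\label{lemThin}
There is $c=c(m,\rho)\ge1$ such that, with $\theta=\frac1{2\rho}\log\frac1\delta$ and $1\le j<k$, the variable
$$Y_{j,k}=\theta\,a_{j+1,k}-c\,a_{j,k}-c\,\rho^{2(k-j)}$$
satisfies $\Ex\left[e^{Y_{j,k}}\mid \xi,\ (\zeta_l)_{l\ne j}\right]\le1$.
\end{lemma}

{\em Proof:} Fix $\xi$ and the families $\zeta_l$ with $l\ne j$. Then the set of $j$-ties is fixed. At a time $t\ge L_j$ which is not a $j$-tie time, the next letter is a fixed function of the last $L_j$ letters. At any time, the computation of the next letter uses at most one variable of $\zeta_j$, the one attached to the last $2L_j$ letters.

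Put $\ell=L_{j-1}$, $n=L_{k+1}$ and $R=n/\ell=\rho^{k-j+2}$. All the times below are in $[0,n)$, and an occurrence of a word is located at the time when it ends. Let $b^*$ be the largest number of $(j+1)$-tie times among $\ell$ consecutive times. We claim that for $a,b\ge1$
\begin{equation}\label{eqClaim}
\mathbb P(a_{j,k}=a,\ b^*=b)\le 2R^2a\,(2m)^a(am)^R\,\delta^b .
\end{equation}

Suppose that this event occurs, and take an interval that realizes $b^*$. Let $t_1<\dots<t_g$ be its $j$-tie times, so that $g\le a$. \emph{Mark} the $b$ of them which are $(j+1)$-tie times. Put
$$y_i=w_{t_1-L_j+1}\dots w_{t_i},\qquad 1\le i\le g .$$
Each $y_i$ is a prefix of the next one, and all have length less than $2L_j$. The word $y_1$ is a $j$-tie, so by (T2) it occurs at most $R$ times. We write a \emph{record} with three items:
\begin{enumerate}
\item The rank of the first occurrence of $y_1$ among all the $j$-tie times, and the rank of $t_1$ among the occurrences of $y_1$. There are at most $Ra\cdot R$ possibilities.
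\item The number $g$, the letters $w_{t_1+1},\dots,w_{t_g+1}$, and the marks. There are at most $2(2m)^a$ possibilities.
\item For each occurrence of $y_1$, in order, the largest $i$ such that it continues as an occurrence of $y_i$, and the letter that follows this copy of $y_i$. Padding the list to length $R$, there are at most $(am)^R$ possibilities.
\end{enumerate}

We now rebuild $w_1\dots w_n$ from the record, inspecting variables of $\zeta_j$ only when they are needed. Run the original construction until the first occurrence of $y_1$, which item 1 identifies. At that moment $y_1$ is known. Item 2 then gives $y_2,\dots,y_g$ with no inspection, because the letters between consecutive $j$-tie times are forced. From then on, whenever the current word ends with some $y_i$, read the next letter from items 2 and 3. At all other times use the original construction. Finally, items 1 and 2 locate the marked times.

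This procedure never inspects $\zeta(z)$ for a word $z$ of length $2L_j$ that ends with some $y_i$. The $b$ words of length $2L_j$ that end at the marked times are of this kind, and by (T2) they are distinct.

Now fix an arbitrary record and run the procedure, stopping if the instructions are inconsistent. Say that the record \emph{succeeds} if the procedure outputs $b$ marked times whose words of length $2L_j$ are distinct and have not been inspected, and if all these times are $(j+1)$-tie times of the output. The output is determined by the inspected variables. Given these, the others are still independent and uniform. So by (T1) a fixed record succeeds with probability at most $\delta^b$. If the event in (\ref{eqClaim}) occurs, its own record succeeds. Summing over the records proves (\ref{eqClaim}).

Since $a^R\le R!\,e^a\le e^{a+R^2}$, the right side of (\ref{eqClaim}) is at most $e^{c_0(a+R^2)}\delta^b$, for some $c_0=c_0(m)\ge1$. Take $c=2c_0\rho^4$. We have $a_{j+1,k}\le\rho b^*$ and $\delta\le1/4$. Separating the case $b^*=0$, the conditional expectation of $e^{Y_{j,k}}$ is at most
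$$e^{-2c_0R^2}+\sum_{a,b\ge1}e^{-c_0(a+R^2)}\delta^{b/2}\le1.\qquad\Box$$

\medskip
{\bf Proof of Lemma \ref{lemPerturb}.} Put $\eta=c/\theta$ and $\Lambda=\rho^2\log m$. Choose $M$, depending only on $m$ and $\rho$, so large that
\begin{equation}\label{eqEta}
\eta\le\frac12,\qquad \Lambda\sum_{i\ge1}i\,\eta^i\rho^{2i}\le1 .
\end{equation}
By definition, $a_{j+1,k}=\eta\,(a_{j,k}+\rho^{2(k-j)}+Y_{j,k}/c)$. Iterating, and using $a_{1,k}\le L_0$,
$$a_{k,k}\le\eta^{k-1}L_0+\sum_{i=1}^{k-1}\eta^i\left(\rho^{2i}+Y_{k-i,k}/c\right).$$
For $k\ge1$ the interval $[L_k,L_{k+1})$ has at most $\rho^2a_{k,k}$ free times. With $C=L_1\log m+2\Lambda L_0$ and $p_i=\Lambda\eta^i/c$ we obtain
\begin{equation}\label{eqFree}
\log m\cdot\#\{\mbox{free times }t<L_{J+1}\}\le C+J+\sum_{i\ge1}p_i\sum_{i<k\le J}Y_{k-i,k}.
\end{equation}

Split the inner sum into $i$ sums $W_{i,r}$, according to the residue $r$ of $k$ modulo $i$. The variable $Y_{k-i,k}$ depends only on $\xi,\zeta_0,\dots,\zeta_{k-1}$. So the terms which precede it in $W_{i,r}$ do not depend on $\zeta_{k-i}$. Applying Lemma \ref{lemThin} to the last term, then to the previous one, and so on, we get $\Ex\,e^{W_{i,r}}\le1$. By (\ref{eqEta}) we have $\sum_i ip_i\le1$, and H\"older's inequality gives $\Ex\exp(\sum_{i,r}p_iW_{i,r})\le1$. From (\ref{eqCount}) and (\ref{eqFree}),
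$$\Ex\,Z_{L_{J+1}}\le e^{C+J}.$$
As $\rho>e$, this is less than $L_{J+1}$ for large $J$. Hence there are $n$ and a value of $\zeta$ with $Z_n\le n$. We fix this value.

Let $P(i)$ be the number of words of length $i$ in the itineraries of the complete orbits of $F_{\tau'}$. We argue as Morse and Hedlund \cite{MH}. Since $P$ is nondecreasing, $P(0)=1$ and $P(n)\le n$, there is $i$ with $P(i+1)=P(i)$. Each word of length $i$ then has a unique extension to each side. So there are finitely many complete itineraries, and they have a common period $p$. If a complete orbit met $S$, by (T3) the $L_j$ letters before that moment would form a $j$-tie for every $j$. This contradicts (T2) when $L_{j-1}\ge p$. $\Box$

\medskip
{\bf Proof of Theorem \ref{thmFast}.} Openness is in Lemma \ref{lemStable}. Let $\tau\in C^\omega$ be admissible and $\epsilon>0$. Choose $\rho\ge4$ with $\lambda^\rho\le\sigma^4$, and put
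$$r_j=\sigma^{2L_j},\qquad h_j=\epsilon\,\omega(r_j).$$
Then $r_{j+1}\le r_j^2$, and by (\ref{eqAtoms}) the atoms of generation $L_{j+1}$ have diameter at most $r_j^2$. Since $\omega$ is fast, (\ref{eqHyp}) holds if $L_0$ is large enough. Let $\psi$ be given by Lemma \ref{lemPerturb}.

We have $0\le\psi\le2M_1\epsilon\,\omega(1)$. For $x\ne y$ in $K$, take the least $j$ with $z_j(x)\ne z_j(y)$. Then $\dist(x,y)\ge r_j$, and
$$|\psi(x)-\psi(y)|\le2M_1h_j\le2M_1\epsilon\,\omega(\dist(x,y)).$$
Extend $\psi$ to $B$ by McShane's theorem and put $\tau'_i=\tau_i+i\psi$. Then $\|\tau'-\tau\|_\omega\le2mM_1(1+\omega(1))\,\epsilon$, where $M_1$ does not depend on $\epsilon$. For small $\epsilon$ the function $\tau'$ is admissible, and $F_{\tau'}$ is stably periodic. $\Box$

\begin{remark}\label{remSmooth}\em
{\bf The classical regularities.} The Lipschitz and H\"older moduli are fast. Since Lipschitz functions are $C^0$ dense, the conclusion holds in $C^0$ too.

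It also holds in $C^p$, $1\le p<\infty$, when $B\subset\R^d$ has the Euclidean distance and $\tau$ is $C^p$ on $\R^d$. Choose $\rho\ge4$ with $\lambda^\rho\le\sigma^{2p+4}$, and $h_j=r_j^{p+1}$. Again (\ref{eqHyp}) holds for large $L_0$. Take the function equal to $h_js(z)$ on the open $r_j/2$-neighborhood of each atom $[z]$ of generation $2L_j$, and to zero elsewhere, and mollify it at scale $r_j/4$. Its $C^p$ norm is $O(M_1r_j)$, so the sum over $j$ is a $C^p$ small extension of $\psi$.

All these perturbations change $\tau$ and keep the branches. We do not claim that they stay within the networks defined by the differential equations of \cite{CRB}.
\end{remark}

\section{The persistent non periodic behavior for slow moduli.}\label{secSlow}

Let $B=[0,1]\times[-\frac12,\frac12]$, with the maximum distance, and let
$$f_i(x,y)=\left(\frac{x+2i}3,\ \frac y3\right),\qquad i=0,1 .$$

\begin{theorem}\label{thmSlow}
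For these branches and every slow modulus $\omega$, there is $\tau^*\in C^\omega$ such that $F_\tau$ has no periodic orbit for any $\tau$ in a $C^\omega$ neighborhood of $\tau^*$. The separation line of $\tau^*$ is the graph of a function, and its two pieces are topological discs.
\end{theorem}

The system will measure the perturbation applied to it and cancel it, one scale after another. Each scale uses the following device. It receives an unknown offset $y$, and once in every $b$ steps it reduces this offset to a much smaller one.

\begin{lemma}\label{lemCell}
Let $0<h\le1/2$, let $d$ be the least integer with $2^{1-d}\le h/2$, and let $b\ge2d+9$. There are a function $g_b:\{0,1\}^{2b}\to[-2,2]$ and a set $O_b\subset\{0,1\}^{2b}$ with the following property.

Let $|y|\le1$, let $(u_s)_{s\in\Z}$ be a periodic binary sequence, and put $X_s=(u_{s-1},\dots,u_{s-2b})$. Suppose that, whenever $X_s\notin O_b$,
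$$y+g_b(X_s)>h/4\ \Rightarrow\ u_s=1,\qquad y+g_b(X_s)<-h/4\ \Rightarrow\ u_s=0 .$$
Then $\{s:X_s\in O_b\}$ is a residue class modulo $b$. Outside this class $u$ is $b$-periodic and takes both values. On this class $g_b(X_s)$ is constant, and $|y+g_b(X_s)|\le5h/4$.
\end{lemma}

{\em Proof:} The sequence will consist of \emph{frames} of length $b$ of the form
$$1\,1\,0\ \ z_1\,0\ \cdots\ z_d\,0\ \ e_+\,0\ \ e_-\,0\ \ *\,0\cdots0 .$$
The digits $z_i$ encode a counter $z\in\{0,\dots,2^d-1\}$. Put $\hat z=-1+2^{1-d}z$. Note that the values $g_b=2$ and $g_b=-2$ force the letters $1$ and $0$.

Given $X_s$, look for the least $k\in[1,b-2]$ with $u_{s-k}=u_{s-k-1}=1$. If there is none, put $g_b=2$. Otherwise regard $s$ as position $k+2$ of a frame. The beginning of this frame and the whole previous frame are contained in $X_s$. Define:
\begin{itemize}
\item At a position that shows $0$, $g_b=-2$.
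\item At the position of $z_i$, $g_b=\pm2$, so as to write the $i$-th digit of the new counter. This is the previous counter if the previous frame has $(e_+,e_-)=(1,0)$, and is the previous counter plus $1$ modulo $2^d$ otherwise.
\item At the position of $e_\pm$, $g_b=\hat z\pm h$, where $z$ is the current counter.
\item At the position of $*$, $g_b=\hat z$. These are the words $X_s$ that form $O_b$.
\end{itemize}

The word $11$ occurs in $u$, since otherwise every letter would be forced to be $1$. After it, each variable letter is written between two zeros, so the next $11$ comes exactly $b$ steps later. Being periodic, the whole sequence consists of frames.

Some value of the counter has $|y+\hat z|\le h/2$. With this value $(e_+,e_-)=(1,0)$, so the counter cannot move past it. Hence the counter changes only finitely many times in the future, and by periodicity it never changes. So every frame has $(e_+,e_-)=(1,0)$. This implies $y+\hat z+h\ge-h/4$ and $y+\hat z-h\le h/4$. $\Box$

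\medskip
{\bf Proof of Theorem \ref{thmSlow}.} Put $v_n=\omega(3^{-n})$. There is $0<\kappa\le1$ with $v_{2n}\ge\kappa v_n$ for all $n$. Take $h=\kappa^q/4$, with $q$ so large that $2^q\ge2d+9$. This is possible because $d=O(q)$.

Let $n_0=1$ and $n_{j+1}=b_jn_j$, where $b_j$ is the least power of $2$ such that $b_j\ge2^q$ and $v_{b_jn_j}\le v_{n_j}/2$. Put $\beta_j=v_{n_j}$. The ratio $\beta_{j+1}/\beta_j$ is at least $\kappa^q$ if $b_j=2^q$, and at least $\kappa/2$ otherwise. So
\begin{equation}\label{eqBeta}
2h\beta_j\le\beta_{j+1}\le\beta_j/2 .
\end{equation}

{\em The separation line.} The point of $K$ with past $(w_{-k})_{k\ge1}$ is $(\sum_k2w_{-k}3^{-k},0)$. If two pasts first differ at lag $n$, their distance is between $3^{-n}$ and $3^{1-n}$. Define on $K$
$$X^j=(w_{-n_j},w_{-2n_j},\dots,w_{-2b_jn_j}),\qquad G=\sum_{j=0}^{J}\beta_j\,g_{b_j}(X^j),$$
where $J$ is the least index with $X^J\notin O_{b_J}$, or $J=\infty$ if there is none.

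Let two pasts agree at the lags less than $n$, and take the least $j$ with $n\le2n_{j+1}$. They have the same $X^0,\dots,X^{j-1}$, so their values of $G$ differ by at most $8\beta_j$. Also $v_n\ge\kappa\beta_{j+1}\ge2h\kappa\beta_j$. Thus $G$ has modulus of continuity $4\omega/(h\kappa)$. Extend it to $[0,1]$ by McShane's theorem, take $A>2\sup|G|$, and put
$$\tau^*_0(x,y)=G(x)-Ay,\qquad\tau^*_1=0 .$$
The pieces are the regions above and below the graph of $G/A$.

If $\tau$ is close enough to $\tau^*$ in $C^\omega$, then on $K$ we have $\tau_0-\tau_1=G+E$, where
\begin{equation}\label{eqE}
|E|\le hv_1/4,\qquad |E(w)-E(w')|\le hv_n/4\ \mbox{ if $w,w'$ agree at the lags less than }n .
\end{equation}
Here we used $\omega(3r)\le3\omega(r)$. The next letter is $1$ if $G+E>0$, and $0$ if $G+E<0$.

{\em Absence of periodic orbits.} Suppose that $(w_t)$ is the itinerary of a periodic orbit, with period $p$. Write $X^j_t$ and $E_t$ for the values at the past $(w_{t-k})_{k\ge1}$, and put
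$$P_j(t)=E_t+\sum_{i<j}\beta_i\,g_{b_i}(X^i_t).$$
We construct nested residue classes $T_j$ modulo $n_j$, and numbers $|y_j|\le1$, such that:
\begin{itemize}
\item[(i)] $w$ is $n_j$-periodic outside $T_j$;
\item[(ii)] for $i<j$ and $t\in T_j$, we have $X^i_t\in O_{b_i}$, and $g_{b_i}(X^i_t)$ does not depend on $t$;
\item[(iii)] $|P_j(t)-\beta_jy_j|\le h\beta_j/4$ for $t\in T_j$.
\end{itemize}
Start with $T_0=\Z$ and $y_0=0$. Suppose that $T_j$ and $y_j$ are given. If $t\in T_j$ and $X^j_t\notin O_{b_j}$, then $G+E=P_j(t)+\beta_jg_{b_j}(X_t^j)$. By (iii), the restriction of $w$ to $T_j$ satisfies the hypothesis of Lemma \ref{lemCell} with $y=y_j$. The lemma gives a class $T_{j+1}\subset T_j$ which satisfies (i) and (ii). On this class, by (\ref{eqBeta}),
$$|P_{j+1}(t)|\le(5h/4+h/4)\,\beta_j\le\beta_{j+1}.$$
By (i), the pasts of any two times of $T_{j+1}$ agree at the lags less than $n_{j+1}$. So (\ref{eqE}) and (ii) show that $P_{j+1}$ varies by at most $h\beta_{j+1}/4$ on $T_{j+1}$. Any of its values, divided by $\beta_{j+1}$, serves as $y_{j+1}$. This completes the induction.

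The $n_j$ are increasing powers of $2$, so for large $j$ the number $\gcd(p,n_{j+1})$ divides $n_j$. Take $t\in T_j\setminus T_{j+1}$. By (i), $w$ is constant on $t+n_{j+1}\Z+p\Z$, and this set contains $T_j$. But by Lemma \ref{lemCell}, $w$ takes both values on $T_j$. This contradiction ends the proof. $\Box$

\begin{remark}\em
In this open set no orbit has an eventually periodic itinerary, since it would converge to a periodic orbit. The proof uses only the values of $\tau$ on $K$. So it applies also to the space of pasts of \ref{parPasts} with $N=1$, and gives an open set of nonlinear neurons with no periodic spike train.
\end{remark}

\section{The networks with linear synapses.}\label{secLinear}

We return to the networks of Definition \ref{defNetwork}. By \ref{parPasts}, such a network is stably periodic if no potential vanishes along any complete spike train.

\begin{theorem}\label{thmLinFast}
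Suppose that $k^Av_{2k}/v_k\to0$ for every $A>0$. Then, for every number of neurons, the stably periodic networks are open and dense in ${\cal N}_v$, and hence among its inhibitory networks.
\end{theorem}

The hypothesis holds for $v_k=\exp(-k^b)$ with $b>0$, and for $v_k=\exp(-\log^bk)$ with $b>2$. Theorem \ref{thmFast} does not apply here, because its perturbation is not linear. In the proof, linearly independent words take the place of distinct words.

\medskip
{\em Proof:} Openness follows from Lemma \ref{lemStable}, since $v$ is summable. Fix a network and $0<\epsilon<1$, and put $L_k=2^k$. Take $k_0$ large, in particular so that $v_l\le1$ and $v_{2l}\le v_l/4$ for $l\ge L_{k_0}$. Let ${\cal H}_{k_0}$ be the given network. We shall obtain ${\cal H}_{k+1}$ from ${\cal H}_k$ by adding a number of $[-\epsilon v_{L_k},\epsilon v_{L_k}]$ to each $I_i$ and to each $H_{ji}(l)$ with $l\le L_k$. All these networks are within $4\epsilon$ of the given one.

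Let $V_i^k(t)$ be the potential of ${\cal H}_k$ computed with the lags $\le L_k$ only. It differs from the true potential of any ${\cal H}_{k'}$, $k'\ge k$, by at most
$$\Delta_k=C_1L_kv_{L_k},$$
where $C_1$ does not depend on $k_0$, $k$, $k'$ or the choices. Let $\Sigma_k$ be the set of the sequences $(x(t))_{t\in\Z}$ such that, for all $i$, all $t$ and $k_0\le k'\le k$,
$$V_i^{k'}(t)>\Delta_{k'}\Rightarrow x_i(t)=1,\qquad V_i^{k'}(t)<-\Delta_{k'}\Rightarrow x_i(t)=0 .$$
In this proof $t$ is a \emph{$k$-tie time} if for each $k'\in[k_0,k]$ some neuron has $|V_i^{k'}(t)|\le\Delta_{k'}$. The $L_k$ letters before $t$ are then a \emph{$k$-tie}. At any other time these letters determine $x(t)$ in $\Sigma_k$.

Let $s_k$ be the number of $k$-ties that occur in $\Sigma_k$. If $s_k=0$, then ${\cal H}_k$ is stably periodic. We shall make the choices so that this happens for some $k$.

Let $W_k$ be the number of words of length $3L_k$ that occur in $\Sigma_k$ and end with a $k$-tie. Consider the integer vectors
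$$c_k(t)=(1,x(t-1),\dots,x(t-L_k)).$$
Let $r_k$ be the largest rank of the vectors $c_{k-1}(t)$, where $t$ runs over the $k$-tie times among $L_{k-1}$ consecutive times of a sequence of $\Sigma_k$.

\medskip
{\bf Assertion A:} \emph{$W_k\le s_k\exp(C_2(r_k+k))$, where $C_2$ depends only on $N$.}
\medskip

Put $\ell=L_{k-1}$. We first count the ways to fill an interval $[t_0,t_0+\ell)$ in $\Sigma_k$, given the $L_k$ letters before it. Call a $k$-tie time $t$ of the interval \emph{old} if $c_{k-1}(t)$ is a linear combination of the vectors at the earlier $k$-tie times of the interval. At most $r_k$ tie times are not old.

At an old time $t$ choose such a combination, by a fixed rule. It gives a polynomial $P$ in the delay operator, with constant term $1$ and degree at most $t-t_0$, such that $(Px)(s)=0$ for $t-\ell\le s<t$. The equation $(Px)(t)=0$ is a prediction of $x(t)$. As in \cite{Ma}, a prediction can fail only at the last old time. Indeed, let $t'>t$ be old, with polynomial $Q$. Then $Qx$ vanishes on $[t_0,t]$, so $(PQx)(t)=0$. Since $\deg Q<\ell$, we also have $(QPx)(t)=(Px)(t)$. Therefore there are at most
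$$\Gamma=2^{Nr_k}(1+\ell\,2^N)$$
ways to fill the interval.

Now let $t$ be a $k$-tie time of a sequence of $\Sigma_k$. There are $k$-tie times arbitrarily far in the past. Otherwise some word of length $L_k$ would repeat before the first of them, and the sequence would be periodic from then on, with no ties. Let $t'$ be the last $k$-tie time with $t'\le t-3L_k$. The $k$-tie at $t'$ and the letter $x(t')$ determine the letters up to the next $k$-tie time $t''$, which lies in $(t-3L_k,t]$. There are $3L_k$ possible values of $t-t''$, and at most $\Gamma^6$ continuations from $t''$ to $t$. So $W_k\le s_k\,2^N\,3L_k\,\Gamma^6$, which proves Assertion A.

\medskip
Put $\delta_k=\Delta_{k+1}/(\epsilon v_{L_k})$ and $D_k=-\log(NL_k\delta_k)$. By hypothesis $D_k/k\to\infty$, and we may assume $D_k>0$ for $k\ge k_0$.

\medskip
{\bf Assertion B:} \emph{If $s_k\ge1$, then ${\cal H}_{k+1}$ can be chosen so that}
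$$s_{k+1}\le3W_ke^{-D_k},\qquad r_{k+1}\le N\log(3W_k)/D_k .$$

Choose the added numbers independently and uniformly. Fix a sequence, a neuron $i$, and $r$ times whose vectors $c_k(t)$ are linearly independent. The probability that $|V_i^{k+1}(t)|\le\Delta_{k+1}$ at all these times is at most $\delta_k^r$. To see it, take a nonzero $r\times r$ minor, whose absolute value is at least $1$, and condition on the other coordinates.

Each $(k+1)$-tie of $\Sigma_{k+1}\subset\Sigma_k$ is a suffix of one of the $W_k$ words. So $\Ex\,s_{k+1}\le W_kN\delta_k$, and the first inequality fails with probability at most $1/3$.

If $r_{k+1}>N(r-1)$, then a single neuron has $|V_i^{k+1}|\le\Delta_{k+1}$ at $r$ tie times with independent vectors, all among $L_k$ consecutive times. The $3L_k$ letters before the last of these times form one of the $W_k$ words, and they contain all the letters on which these potentials depend. The probability of this event is thus at most $W_kNL_k^r\delta_k^r\le W_ke^{-rD_k}$. For $r=\lceil\log(3W_k)/D_k\rceil$ it is at most $1/3$. This proves Assertion B.

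\medskip
Make these choices, and suppose that $s_k\ge1$ for all $k$. Then $\Phi_k=\log(3W_k)$ is positive, and the two assertions give
$$\Phi_{k+1}\le\left(1+\frac{C_2N}{D_k}\right)\Phi_k-D_k+C_2(k+1)+\log3 .$$
For large $k$ the right side is at most $(1+1/k)\Phi_k-(k+1)$. So $\Phi_k/k$ decreases by at least $1$ at each step, which is impossible. $\Box$

\begin{theorem}\label{thmLinSlow}
Let $v_k=k^{-a}$ with $a>1$, and $N\ge1$. There is a nonempty open set of inhibitory networks in ${\cal N}_v$, each of which has infinitely many attracting periodic orbits, and also a spike train that is not eventually periodic.
\end{theorem}

We use the following lemma, which stores $q$ binary digits in a cycle of polynomial length by means of inhibition only.

\begin{lemma}\label{lemStore}
For each $q\ge3$ there are an integer $b$ with $q\le b=O(q^7)$, weights $h_r\in[0,4]$ for $r\in\Z/b\setminus\{0\}$, and patterns $\pi_e:\Z/b\setminus\{0\}\to\{0,1\}$ for $e\in\{0,1\}^q$, with the following properties. Each pattern has exactly $q$ ones and is not constant. Whichever value $0$ or $1$ is given to $\pi_e(0)$, the sum $\sum_{r\ne0}h_r\pi_e(s-r)$ is:
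\begin{itemize}
\item equal to $0$, if $s\ne0$ and $\pi_e(s)=1$;
\item at least $4$, if $s\ne0$ and $\pi_e(s)=0$;
\item equal to $\hat e=\sum_{i=1}^q2^{2-i}e_i$, if $s=0$.
\end{itemize}
\end{lemma}

{\em Proof:} Let $Q=12q^2+1$, $P=\{i+Qi^2+Q^2i^3:0\le i\le2q\}$ and $b=3\max P+1$. A sum of three elements of $P$ modulo $b$ determines the first three power sums of their indices, and hence the three elements up to order. As $0\in P$, each nonzero element of $P-P$ is a difference in only one way.

Name the nonzero elements of $P$ as $p_1,p_1',\dots,p_q,p_q'$. Put $\pi_e(p_i)=e_i$, $\pi_e(p_i')=1-e_i$, and $\pi_e=0$ outside $P$. Put $h_r=4$ if $r\notin P-P$ or $r=\pm(p_i-p_i')$, put $h_{-p_i}=2^{2-i}$, and put $h_r=0$ otherwise. For $s\in P$ the assertions follow from the uniqueness of the differences.

Let $s\notin P$, and suppose that $s=p+u-u'=\tilde p+\tilde u-\tilde u'$ with all the terms in $P$. Then $\{p,u,\tilde u'\}=\{\tilde p,\tilde u,u'\}$ with multiplicities. Since $s\notin P$, we have $u'\notin\{p,u\}$. So $u'=\tilde u'$ and $\tilde p\in\{p,u\}$. Thus at most two elements $p\in P$ have $s-p\in P-P$. As $\pi_e$ has $q\ge3$ ones, one of them contributes $4$ to the sum. $\Box$

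\medskip
{\bf Proof of Theorem \ref{thmLinSlow}.} It is enough to treat $N=1$, because additional neurons with $I_i<0$ never spike in an inhibitory network. Put $\beta=b^{-a}$, and take $q$ so large that $8b\beta\le1/4$ and $2^{2-q}\le\beta$. Define
$$H^*(rb^l)=\beta^lh_r\qquad(l\ge0,\ 1\le r<b),$$
and $H^*(k)=0$ at all other lags. Then $0\le H^*(k)\le4b^ak^{-a}$. Fix $\epsilon>0$ with $\epsilon\sum_kk^{-a}\le\beta/2$. The open set consists of the networks with
$$1<I<3,\qquad H=H^*+E,\qquad 0<\inf_k k^aE(k)\le\sup_kk^aE(k)<\epsilon .$$

We choose $e^0,e^1,\ldots\in\{0,1\}^q$ successively, and put $x(b^ls)=\pi_{e^l}(s)$ when $b\nmid s$. The number
$$I_l=I-\sum_{b^l\nmid k}H(k)\,x(-k)$$
depends only on $e^0,\dots,e^{l-1}$. For $t\in b^l\Z$, and whatever the values of $x$ on $b^l\Z$ are,
$$V(t)=I_l-\beta^l\Big(\sum_{r=1}^{b-1}h_r\,x(t-rb^l)+\varepsilon_t\Big),\qquad 0\le\varepsilon_t\le8b\beta+\beta/2\le1/2 .$$
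Here $8b\beta$ bounds the contribution of $H^*$ at the multiples of $b^{l+1}$, and $\beta/2$ bounds that of $E$.

Suppose that $\beta^l\le I_l\le3\beta^l$, which is true for $l=0$. By Lemma \ref{lemStore}, for any choice of $e^l$ and of $x$ on $b^{l+1}\Z$, the potential at each $t\in b^l\Z\setminus b^{l+1}\Z$ is nonzero and has the sign that produces $x(t)$. Moreover
$$I_{l+1}=I_l-\beta^l(\hat e^{\,l}+\varepsilon'),\qquad0\le\varepsilon'\le\beta/2 .$$
The numbers $\hat e$ are all the multiples of $2^{2-q}$ in $[0,4)$. So at each level we have two options.

We may \emph{continue}, choosing $e^l$ with $2\beta\le\beta^{-l}I_l-\hat e^{\,l}\le3\beta$. Then $\beta^{l+1}\le I_{l+1}\le3\beta^{l+1}$.

We may \emph{stop}, choosing $e^l=(1,\dots,1)$ and $x=0$ on $b^{l+1}\Z$. Then $\hat e^{\,l}\ge7/2$, and $V=I_{l+1}<0$ on $b^{l+1}\Z$.

Stopping at level $l$ gives a periodic spike train along which $V$ never vanishes, and hence an attracting periodic orbit. Its firing rate is $q(b^{-1}+\dots+b^{-l-1})$, so these orbits are all different.

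If we never stop, then $V(0)=\lim I_l=0$, and putting $x(0)=0$ we obtain a complete spike train. Suppose that it had an eventual period $p$. For large $l$ the number $\gcd(p,b^{l+1})$ divides $b^l$. Since $x$ is constant on $b^l+b^{l+1}\Z$, it would be eventually constant on $b^l\Z$. This is false, because $\pi_{e^l}$ is not constant. $\Box$

\section{Open questions.}

Theorems \ref{thmFast} and \ref{thmSlow} do not cover the moduli for which $\omega(r^2)/\omega(r)$ has lower limit zero and positive upper limit. We also do not know whether Theorem \ref{thmFast} holds for all the fast moduli without the separation property. Our proof needs this property to perturb different itineraries independently.

For linear synapses, the envelopes $v_k=\exp(-\log^bk)$ with $1<b\le2$ lie between Theorems \ref{thmLinFast} and \ref{thmLinSlow}. It is also open whether some open set of linear networks with power law kernels has no periodic orbit.

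The open set of Theorem \ref{thmSlow} is taken with the branches fixed. We do not know of an example that persists when the branches are perturbed as well.

\section{Conclusions}

Contraction and separation do not by themselves make periodicity generic. The regularity of the separation line also matters, and the quantity that decides is $\omega(r^2)/\omega(r)$. For a network it is the factor by which the influence of the past decreases when its age is doubled.

If this factor tends to zero, a small perturbation creates errors faster than any orbit can compensate them, and only finitely many limit cycles remain. If it stays bounded away from zero, a suitable system can compensate every small perturbation on every time scale. Its non periodic behavior is then persistent, and is not a bifurcation between periodic regimes. In particular, generic periodicity for networks with finite or exponential memory cannot be extrapolated to power law memory, however large the exponent is.

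\begin{thebibliography}{99}

\bibitem{BZ} J. Bochi, Y. Zhang, \emph{Ergodic optimization of prevalent super-continuous functions}, Int. Math. Res. Not. (2016), 5988--6017.

\bibitem{BD} H. Bruin, J. H. B. Deane, \emph{Piecewise contractions are asymptotically periodic}, Proc. Amer. Math. Soc. 137 (2009), 1389--1395.

\bibitem{Ca} E. R. Caianiello, \emph{Outline of a theory of thought-processes and thinking machines}, J. Theoret. Biol. 1 (1961), 204--235.

\bibitem{CB} E. Catsigeras, R. Budelli, \emph{Topological dynamics of generic piecewise continuous contractive maps in $n$ dimensions}, arXiv:1003.2674.

\bibitem{CGMU} E. Catsigeras, P. Guiraud, A. Meyroneinc, E. Ugalde, \emph{On the asymptotic properties of piecewise contracting maps}, arXiv:1108.1501.

\bibitem{CRB} E. Catsigeras, \'A. Rovella, R. Budelli, \emph{Contractive piecewise continuous maps modeling networks of inhibitory neurons}, arXiv:0805.2695.

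\bibitem{Ce} B. Cessac, \emph{A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics}, arXiv:0706.0077.

\bibitem{Co} G. Contreras, \emph{Ground states are generically a periodic orbit}, Invent. Math. 205 (2016), 383--412.

\bibitem{FW} N. J. Fine, H. S. Wilf, \emph{Uniqueness theorems for periodic functions}, Proc. Amer. Math. Soc. 16 (1965), 109--114.

\bibitem{Ga} P. G\'acs, \emph{Reliable cellular automata with self-organization}, J. Stat. Phys. 103 (2001), 45--267.

\bibitem{GP} J. P. Gaiv\~ao, B. Pires, \emph{Multi-dimensional piecewise contractions are asymptotically periodic}, arXiv:2405.08444.

\bibitem{JK} K. Jacobs, M. Keane, \emph{0-1-sequences of Toeplitz type}, Z. Wahrsch. Verw. Gebiete 13 (1969), 123--131.

\bibitem{JL} S. Jain, C. Liverani, \emph{Piecewise contractions}, arXiv:2404.02371.

\bibitem{Ma} J. L. Massey, \emph{Shift-register synthesis and BCH decoding}, IEEE Trans. Inform. Theory 15 (1969), 122--127.

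\bibitem{Mc} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. 40 (1934), 837--842.

\bibitem{MH} M. Morse, G. A. Hedlund, \emph{Symbolic dynamics}, Amer. J. Math. 60 (1938), 815--866.

\bibitem{MT} R. A. Moser, G. Tardos, \emph{A constructive proof of the general Lov\'asz local lemma}, J. ACM 57 (2010), article 11.

\bibitem{NS} J. Nagumo, S. Sato, \emph{On a response characteristic of a mathematical neuron model}, Kybernetik 10 (1972), 155--164.

\bibitem{NPR} A. Nogueira, B. Pires, R. A. Rosales, \emph{Piecewise contractions defined by iterated function systems}, arXiv:1408.1663.

\bibitem{Po} C. Pozzorini, R. Naud, S. Mensi, W. Gerstner, \emph{Temporal whitening by power-law adaptation in neocortical neurons}, Nature Neurosci. 16 (2013), 942--948.

\end{thebibliography}

\end{document}
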